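# An Exponential Separation of Weak and Strong Simulators for Fully Nonlinear Parabolic Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Ouyang, Pham and Zhou (2026) learn solutions of parabolic PDEs with unknown coefficients from simulated diffusion paths. Their error bounds for a weak simulator (independent noise) and a strong simulator (shared noise) differ by a factor of two in the exponent. We show that the two simulators can be exponentially far apart, even if only the value of the solution is wanted.

Let the unknown drift be bounded by one and have Lipschitz constant $\Lambda$, and fix a small accuracy. Suppose that $d\ge4$ and that the nonlinearity is not affine in the Hessian. Then, for a suitable smooth terminal condition, the optimal number of weak trajectories is $\Lambda^{2+o(1)}$. The lower bound covers all adaptive algorithms that observe entire paths, and it holds although value iteration contracts uniformly in $\Lambda$. A strong simulator needs only $(\log\Lambda)^{O(1)}$ trajectories, and a bounded number if the Hessian enters through the Laplacian. If the nonlinearity is affine in the Hessian, both simulators need a bounded number. Finally, for drifts with $s$ bounded derivatives and $d\ge5$, we give an equation whose mean value cannot be estimated from $B$ weak trajectories faster than $B^{-s/(2s+2)}$.

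**Keywords:** fully nonlinear PDEs, weak and strong simulators, minimax lower bounds, zeroth-order derivative estimators, homogenization

## 1 Introduction

The solution of a linear parabolic equation is an expectation over diffusion paths. It can be estimated from $B$ independent paths with error $O(B^{-1/2})$, however fast the coefficients oscillate. In a fully nonlinear equation the Hessian feeds back into the value, and it is not clear how much of this robustness survives.

Jia et al. (2026) give a framework in which to ask this question. The linear part of the equation is unknown and is accessed through a simulator of the associated diffusion. A *weak* simulator returns independent trajectories. A *strong* simulator can also drive several trajectories with one hidden Brownian motion. Assuming that value iteration contracts, they train networks on zeroth-order derivative (ZOD) targets. Apart from approximation error, discretization error and subpolynomial factors, their bounds have order $B^{-1/8}$ for the weak simulator and $B^{-1/4}$ for the strong one.

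These are upper bounds, and their constants depend on derivatives of the coefficients. The gap between them comes from the variance of one family of derivative estimators. One might therefore hope that contraction alone guarantees learnability, or that a better algorithm closes the gap, at least for the value.

We show that both hopes fail precisely when the equation is fully nonlinear. We measure the roughness of the unknown drift by its Lipschitz constant $\Lambda$, so that $1/\Lambda$ is its finest length scale. The table gives the number of trajectories needed to learn the value to a fixed small accuracy when $d\ge5$. The upper bounds hold for every smooth terminal condition, and the lower bounds for a suitable one.

| Dependence on the Hessian | Weak simulator | Strong simulator |
|---|---|---|
| affine | $O(1)$ | $O(1)$ |
| not affine | $\Lambda^{2+o(1)}$ | $(\log\Lambda)^{O(1)}$ |
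| not affine, through the Laplacian only | $\Theta(\Lambda^2)$ | $O(1)$ |

Our contributions are the following.

- **A lower bound for every fully nonlinear source term in our class** (Theorem 6). Oscillations of the drift that a weak simulator cannot detect shift the value by a fixed amount. Thus no weak-simulator guarantee can depend only on the size of the coefficients and the contraction constant.
- **An exponential separation** (Theorem 7). A nested ZOD scheme needs only polylogarithmically many evaluations of the drift. It matches the lower bound up to logarithms when $d\ge4$, and it is exponentially cheaper with a strong simulator.
- **A dichotomy** (Theorems 6 and 8). A weak simulator learns the value uniformly over smooth drifts bounded by one, for every terminal condition, if and only if the source term is affine in the Hessian.
- **A limit on the rate at fixed smoothness** (Theorem 9). For the type of nonlinearity in the fully nonlinear benchmark of Jia et al., no finite number of bounded derivatives lets a weak simulator reach the Monte Carlo rate. A strong simulator reaches it with $d/2$ derivatives.

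### Related Literature

The closest work is Jia et al. (2026), from which we take the simulators, the weighted norms and the ZOD weights. Mou (2025, 2026) proves statistical guarantees for elliptic policy evaluation and for control of the drift. Those equations are linear in the Hessian. Nonparametric drift estimation is studied by Nickl and Ray (2020) and, for correlated driving noises, by Comte and Marie (2022).

The benefit of common random numbers is classical (Glasserman and Yao, 1992). In zeroth-order optimization, sharing noise between two evaluations gives polynomial savings (Shamir, 2013; Duchi et al., 2015). Lam et al. (2020) prove minimax bounds for derivative estimation under independent noise. We know of no earlier superpolynomial separation of the two simulators, and no earlier characterization of the equations for which a weak simulator suffices.

Several of our tools are borrowed. Random-sign alternatives are standard in nonparametric testing and functional estimation (Bickel and Ritov, 1988; Lepski et al., 1999; Ingster and Suslina, 2003). Ritov and Bickel (1990) show that quadratic functionals admit no uniform rate without smoothness. The special role of dimension four is familiar from path intersections (Lawler, 1991). On the PDE side we use correctors (Evans, 1989), rank-one affine functions (Ball et al., 1981), Young measures (Tartar, 1979) and a Cordes-type energy estimate (cf. Smears and Süli, 2016). Nested Monte Carlo with the Hessian weights of Fahim et al. (2011) was proposed by Warin (2018), who proves convergence for sources linear in the Hessian.

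Section 2 sets up the problem, Section 3 constructs the hard drifts, and Section 4 describes the algorithm. The main theorems are in Section 5, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2 Problem Description and Preliminaries

Let $d\ge2$, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $Q=(0,T)\times\mathbb T^d$. We identify functions on $\mathbb T^d$ with periodic functions on $\mathbb R^d$, and write $\mathbf Dv=(v,\nabla v,\nabla^2v)$. Consider

$$
\partial_tv+\Delta v+b(x)\cdot\nabla v+f(x,\mathbf Dv)=0\quad\text{in }Q,\qquad v(T,\cdot)=g. \tag{2.1}
$$

The associated diffusion in $\mathbb R^d$ is

$$
dX_s=b(X_s)\,ds+\sqrt2\,dW_s. \tag{2.2}
$$

Symmetric matrices carry the Frobenius norm. The following assumption is in force throughout.

**Assumption 1.** We have $g\in C^\infty(\mathbb T^d)$, and there are $L<\infty$ and $L_h<1$ such that

$$
|f(x,V,G,H)-f(x',V',G',H')|\le L\big(|x-x'|+|V-V'|+|G-G'|\big)+L_h|H-H'|.
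$$

We call $f$ *affine in the Hessian* if $H\mapsto f(x,V,G,H)$ is affine for every $(x,V,G)$.

The drift is the only unknown. For $2\le\Lambda\le\infty$, let

$$
\mathcal B_\Lambda=\{b\in C^\infty(\mathbb T^d;\mathbb R^d):\ |b|\le1,\ \operatorname{Lip}(b)\le\Lambda\}.
$$

We use the two simulators of Jia et al. (2026). Since (2.2) is time-homogeneous, nothing is lost by starting every trajectory at time zero.

**Condition 1 (weak simulator).** A query $x$ returns a path $(X^x_s)_{0\le s\le T}$ of (2.2) started at $x$. Each query uses fresh noise.

**Condition 2 (strong simulator).** A query $(x_1,\dots,x_K)$ returns the $K$ paths started at these points and driven by one unobserved Brownian motion. Each query uses fresh noise.

An *algorithm with budget $B$* knows $f$, $g$ and $\Lambda$. It may randomize and choose its queries adaptively, and its computation is unrestricted. It receives at most $B$ trajectories, so a strong query with $K$ points costs $K$. Let $v_b$ denote the solution of (2.1). We define $B_{\rm w}(\delta,\Lambda)$ and $B_{\rm s}(\delta,\Lambda)$ as the smallest budgets, under Conditions 1 and 2 respectively, for which some algorithm outputs a function $\hat V$ with

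$$
\sup_{b\in\mathcal B_\Lambda}\mathbb E_b\|\hat V-v_b\|_{L^2(Q)}\le\delta .
$$

Clearly $B_{\rm s}\le B_{\rm w}$. A lower bound for this loss applies to every stronger Sobolev loss.

Constants $c,C>0$ may depend on $d,T,f,g$, and on $s$ in Theorem 9. They never depend on $b,\Lambda,B$ or $\delta$.

### 2.1 Value Iteration and Stability

An unadorned $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$. For a function $F$ and a triplet $\mathbf U=(V,G,H)$ on $Q$, set

$$
\|F\|_\beta^2=\int_0^Te^{\beta t}\|F(t)\|^2dt,\qquad \|\mathbf U\|_{\rm mix}^2=\beta\|V\|_\beta^2+\beta\|G\|_\beta^2+\|H\|_\beta^2 .
$$

Fix $\beta\ge4$ so large that $\gamma:=\big(L_h^2+(L^2+(L+1)^2)/\beta\big)^{1/2}<1-\beta^{-1/2}$. Define

$$
N_b(\mathbf U)=b\cdot G+f(x,\mathbf U),\qquad \mathcal R_b[w]=\partial_tw+\Delta w+N_b(\mathbf Dw).
$$

Whenever $|b|\le1$, the Cauchy–Schwarz inequality gives the pointwise bound

$$
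|N_b(\mathbf U)-N_b(\mathbf U')|^2\le\gamma^2\big(\beta|V-V'|^2+\beta|G-G'|^2+|H-H'|^2\big). \tag{2.3}
$$

Let $P_t=e^{t\Delta}$ and $\mathcal KF(t)=\int_t^TP_{s-t}F(s)\,ds$. For an interval $I$, let $\mathcal W(I)$ be the space of functions $z$ with $(\partial_tz,\mathbf Dz)\in L^2(I\times\mathbb T^d)$, with the corresponding norm. Solutions are understood in $\mathcal W=\mathcal W((0,T))$.

**Lemma 1.** *Let $b$ be measurable with $|b|\le1$.*

*(a) For every $F\in L^2(Q)$, we have $\|\mathbf D\mathcal KF\|_{\rm mix}\le\|F\|_\beta$.*

*(b) Equation (2.1) has a unique solution $v_b\in\mathcal W$, and $\|v_b\|_{\mathcal W}\le C$.*

*(c) For $I=(t_0,t_1)\subset(0,T)$ and $w,w'\in\mathcal W(I)$, with $C$ independent of $I$,*

$$
\|w-w'\|_{\mathcal W(I)}\le C\Big(\|\mathcal R_b[w]-\mathcal R_b[w']\|_{L^2(I\times\mathbb T^d)}+\|(w-w')(t_1)\|_{H^1}\Big).
$$

*(d) Let $\mathcal S(\mathbf U)=\mathbf Du$, where $\partial_tu+\Delta u+b\cdot\nabla u+f(x,\mathbf U)=0$ and $u(T)=g$. Then $\mathcal S$ is a contraction in $\|\cdot\|_{\rm mix}$ with constant $\gamma/(1-\beta^{-1/2})$.*

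All drifts in our lower bounds are divergence-free. If $X_0$ is uniform on the unit cube, then $X_t$ stays uniform modulo $\mathbb Z^d$. On periodic functions, $\|\cdot\|_{\rm mix}$ is then exactly the weighted norm of Jia et al. (2026). Part (d) is their contraction assumption, with constants independent of $\Lambda$.

### 2.2 Can an Averaged-Out Drift Change the Value?

An explicit example shows the mechanism. Let $f=\mu|\operatorname{tr}H|$ with $0<\mu<d^{-1/2}$, and set

$$
q(y)=\tfrac12\cos2\pi y,\qquad \psi=\frac\mu\pi-q-\mu|q|,\qquad b_n(x)=\psi(nx_2)\,e_1 .
$$

Since $\psi$ has mean zero, the diffusion with drift $b_n$ converges in law to the driftless one. However, direct substitution shows that

$$
v(t,x)=x_1+\frac\mu\pi(T-t)-\frac{\cos(2\pi nx_2)}{8\pi^2n^2}
$$

solves the PDE with drift $b_n$. Its terminal value tends to $x_1$, whereas the driftless solution with terminal value $x_1$ is $x_1$ itself. The oscillating drift makes the Hessian oscillate, and the nonlinearity turns this oscillation into the extra source $\mu/\pi$.

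This is not yet a lower bound. An observer who knows $n$ can detect $b_n$ from a bounded number of paths by a likelihood ratio test. The oscillations must also be hidden.

## 3 Drifts That a Weak Simulator Cannot Detect

We hide them with independent signs. Take $\phi\in C_c^\infty((0,1)^d;\mathbb R^d)$ with $|\phi|\le1$, an integer $n\ge2$, a set $J\subset\{0,\dots,n-1\}^d$ and an amplitude $\eta\in(0,1]$. For $\theta\in\{\pm1\}^J$, define the periodic drift

$$
b^\theta(x)=\eta\sum_{j\in J}\theta_j\,\phi(nx-j),\qquad x\in[0,1)^d. \tag{3.1}
$$

Set

$$
\lambda_d(n)=\begin{cases}n^{d/2},&d=2,3,\\ n^2/\sqrt{\log n},&d=4,\\ n^2,&d\ge5.\end{cases}
$$

**Proposition 2.** *There is $c_0=c_0(d,T)>0$ with the following property. Let $\Psi$ map drifts to a normed space, and suppose that $\Psi(b^\theta)$ is at distance at least $\omega$ from $\Psi(0)$ for every $\theta$. Then every weak-simulator algorithm with budget $B\le c_0\eta^{-2}\lambda_d(n)$ estimates $\Psi(b)$ with expected error at least $\omega/8$, either for $b=0$ or for some $b=b^\theta$.*

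In high dimensions a path spends time of order $n^{-2}$ in each cell it visits. Reading one sign takes time of order $\eta^{-2}$ in its cell. The proposition says that, for $d\ge5$, no adaptive design does better than restarting in one cell again and again.

The next result shows that the mechanism of Section 2.2 is present for every non-affine $f$ and every choice of signs. Convexity is not needed.

**Proposition 3.** *Suppose that $f$ is not affine in the Hessian. Then there are $g\in C^\infty(\mathbb T^d)$, a divergence-free $\phi$ as above, integers $k,n_0$ and $\omega>0$ with the following property. For each multiple $n\ge n_0$ of $k$, there is a set $J$ such that the drifts (3.1) with $\eta=1$ satisfy*

$$
\|v_{b^\theta}-v_0\|_{L^2(Q)}\ge\omega\qquad\text{for all }\theta .
$$

## 4 A Nested Zeroth-Order Algorithm

### 4.1 Evaluating the Drift at One Point

The simulator enters our algorithm only through the following subroutine.

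**Lemma 4.** *Let $b\in\mathcal B_\Lambda$ and $0<\alpha<1$. For each $x$ there is an estimator with $|\hat b(x)|\le1$ and $\mathbb E|\hat b(x)-b(x)|^2\le\alpha^2$ that uses*

*(a) at most $C\Lambda^2\alpha^{-4}$ trajectories of a weak simulator, or*

*(b) at most $C\alpha^{-2}$ trajectories of a strong simulator, even if $\Lambda=\infty$.*

Part (b) never couples more than two trajectories. For finite $\Lambda$, it only needs the paths on a time grid with $O(\Lambda^2/\alpha^2)$ points.

### 4.2 Sampling All Length Scales

A drift in $\mathcal B_\Lambda$ has about $\Lambda^d$ degrees of freedom but only about $\log\Lambda$ dyadic length scales. We therefore draw the ZOD bandwidth uniformly on a logarithmic scale. Set

$$
\rho=(\alpha/\Lambda)^2,\qquad c_\rho=\log(1+T/\rho),\qquad m=\lceil c_\rho^2/\alpha^2\rceil .
$$

Let $r$ have density $1/(c_\rho r)$ on $(\rho,T+\rho)$, let $Z\sim\mathcal N(0,I_d)$ be independent of $r$, and put

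$$
\epsilon=\sqrt{2r},\qquad \mathbf w=c_\rho\,r\Big(1,\ \frac Z\epsilon,\ \frac{ZZ^\top-I_d}{\epsilon^2}\Big).
$$

Extend $F\in L^2(Q)$ by zero after time $T$. Differentiating the Gaussian kernel gives

$$
\mathbb E\big[\mathbf w\,F(t+r-\rho,\,x+\epsilon Z)\big]=\mathbf D\mathcal KP_\rho F(t,x),\qquad \mathbb E|\mathbf w|^2\le Cc_\rho^2. \tag{4.1}
$$

**Algorithm 1** (the random triplet $\mathbf U_k(t,x)$). Every call uses fresh randomness.

1. If $k=0$, return $0$.
2. For $i=1,\dots,m$, draw $(r_i,Z_i)$ and form $\epsilon_i$ and $\mathbf w_i$. Set $t_i=t+r_i-\rho$ and $x_i=x+\epsilon_iZ_i$.
3. If $t_i\ge T$, set $F_i=0$. Otherwise compute $(V,G,H)=\mathbf U_{k-1}(t_i,x_i)$, obtain $\hat b(x_i)$ from Lemma 4, and set $F_i=\hat b(x_i)\cdot G+f(x_i,V,G,H)$.
4. Return $\mathbf DP_{T-t}g(x)+m^{-1}\sum_i\mathbf w_iF_i$.

**Proposition 5.** *Let $\Lambda<\infty$ and $0<\delta\le1/2$. One can choose $\alpha=c\delta$ and $k$ so that, for every $b\in\mathcal B_\Lambda$,*

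$$
\int_Q\mathbb E\,|\mathbf U_k(t,x)-\mathbf Dv_b(t,x)|^2\,dx\,dt\le\delta^2,
$$

*and one evaluation of $\mathbf U_k$ calls Lemma 4 at most $(\delta^{-1}\log\Lambda)^{C\log(1/\delta)}$ times.*

The scheme thus produces accurate targets for the gradient and the Hessian as well as for the value.

## 5 Sample Complexity Analysis

### 5.1 Dependence on the Roughness of the Drift

**Theorem 6 (lower bound).** *Suppose that $f$ is not affine in the Hessian. There are $g\in C^\infty(\mathbb T^d)$ and $c,\delta_0,\Lambda_0>0$ such that*

$$
B_{\rm w}(\delta,\Lambda)\ge c\,\lambda_d(\Lambda)\qquad\text{for all }\delta<\delta_0\text{ and }\Lambda_0\le\Lambda<\infty.
$$

*In particular, $B_{\rm w}(\delta,\infty)=\infty$. The same holds if the drift is known to be divergence-free.*

Suppose that some weak-simulator method guarantees total error $K(\Lambda)B^{-a}$ on $\mathcal B_\Lambda$. For $d\ge5$, Theorem 6 forces $K(\Lambda)\ge c\Lambda^{2a}$, whatever architecture, estimator or sampling design is used. This is consistent with Jia et al. (2026), whose constants and approximation error may grow with $\Lambda$. It shows that such growth cannot be removed from their weak-simulator result.

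**Theorem 7 (upper bounds).** *For every $f$ and $g$, every $\Lambda<\infty$ and $0<\delta\le1/2$,*

$$
B_{\rm s}(\delta,\Lambda)\le(\delta^{-1}\log\Lambda)^{C\log(1/\delta)},\qquad B_{\rm w}(\delta,\Lambda)\le\Lambda^2(\delta^{-1}\log\Lambda)^{C\log(1/\delta)} .
$$

In the setting of Theorem 6 with $d\ge4$ and fixed $\delta<\delta_0$, it follows that $B_{\rm w}=\Lambda^{2+o(1)}$. A drift with $k$ dyadic scales costs $4^{k+o(k)}$ weak trajectories, but only polynomially many strong ones in $k$.

In two cases the dependence on $\Lambda$ disappears altogether.

**Theorem 8 (learning without derivative bounds).** *Let $g$ be arbitrary and $\delta>0$.*

*(a) If $f$ is affine in the Hessian, then $B_{\rm w}(\delta,\infty)<\infty$.*

*(b) If $f$ depends on $H$ only through $\operatorname{tr}H$, then $B_{\rm s}(\delta,\infty)<\infty$. Moreover, $B_{\rm w}(\delta,\Lambda)\le C_\delta\Lambda^2$ with $C_\delta$ independent of $\Lambda$.*

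Part (a) and Theorem 6 give the dichotomy stated in the Introduction. Part (b) applies, for example, to the uncertain-volatility equation

$$
\partial_tv+\Delta v+b\cdot\nabla v+\mu|\Delta v|=0,\qquad 0<\mu<d^{-1/2}.
$$

For a suitable $g$, its minimax error over $\mathcal B_\infty$ tends to zero with a strong simulator. With a weak simulator it stays above a positive constant for every budget.

### 5.2 Dependence on the Budget at Fixed Smoothness

We now fix the smoothness and let $B$ grow. For an integer $s\ge1$, let $\mathcal C_s$ consist of the drifts in $\mathcal B_\infty$ whose partial derivatives up to order $s$ are bounded by one. Consider

$$
\partial_tv+\Delta v+b\cdot\nabla v+\mu\sum_{i=1}^d|\partial_{ii}v|=0,\qquad v(T,x)=x_1, \tag{5.1}
$$

where $v-x_1$ is periodic. Up to its coefficient, this is the nonlinearity in Section 6.3 of Jia et al. (2026). The target is the single number $\Psi(b)=\int_{[0,1]^d}v(0,x)\,dx$.

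**Theorem 9.** *Let $d\ge5$ and $0<\mu<d^{-1/2}$.*

*(a) Every weak-simulator estimator with budget $B\ge1$ satisfies*

$$
\sup_{b\in\mathcal C_s}\mathbb E_b|\hat\Psi-\Psi(b)|\ge cB^{-s/(2s+2)} .
$$

*(b) If $s\ge d/2$, some strong-simulator estimator with budget $B$ has expected error at most $CB^{-1/2}$ on $\mathcal C_s$.*

For $\mu=0$, the target is the mean of the first coordinate of $X_T$ under a uniform initial law, and a weak simulator attains $B^{-1/2}$. The loss in (a) is therefore caused by the nonlinearity, however small $\mu$ is.

## 6 Concluding Remarks

A weak simulator has cheap access only to local averages of the drift. These determine the value when the equation is affine in the Hessian, and otherwise they do not. Shared noise gives cheap access to point values of the drift, and few of these are needed.

Our lower bounds remain valid when the diffusion matrix, $f$ and $g$ are also unknown. Our upper bounds use a known constant diffusion matrix, estimate the drift explicitly, and have constants that depend on $d$. We have not determined the exponent of $\Lambda$ for $d=2,3$, nor shown that the rate in Theorem 9(a) is attained. We also do not know whether $B_{\rm s}(\delta,\infty)$ is finite for every $f$.

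## Appendix A. Proof of Statements

We use the following standard facts. The space $\mathcal W(I)$ embeds continuously in $C(\bar I;H^1)$ and, by the Aubin–Lions lemma, compactly in $L^2(I;H^1)$. Its elements satisfy

$$
\frac d{dt}\|\nabla z\|^2=-2\langle\partial_tz,\Delta z\rangle,\qquad \|\Delta z\|=\|\nabla^2z\|.
$$

### A.1 Proof of Lemma 1

(a) The function $z=\mathcal KF$ satisfies $\partial_tz+\Delta z=-F$ and $z(T)=0$. Expanding the square and integrating by parts in time gives

$$
\|F\|_\beta^2=\|\partial_tz\|_\beta^2+\beta\|\nabla z\|_\beta^2+\|\nabla^2z\|_\beta^2+\|\nabla z(0)\|^2 .
$$

Integrating $\frac d{dt}(e^{\beta t}\|z\|^2)$ gives $\beta\|z\|_\beta\le2\|\partial_tz\|_\beta$. Since $\beta\ge4$, it follows that $\beta\|z\|_\beta^2\le\|\partial_tz\|_\beta^2$, which proves (a).

(b) By (a) and (2.3), the map $\mathbf U\mapsto\mathbf D(P_{T-t}g+\mathcal KN_b(\mathbf U))$ is a $\gamma$-contraction. Its value at $0$ does not depend on $b$. This gives existence, uniqueness and a uniform bound on $\mathbf Dv_b$. The equation then bounds $\partial_tv_b$.

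(c) Take $\mathcal K$ and the weighted norms on $I$; the proof of (a) is unchanged. The difference $z=w-w'$ equals $P_{t_1-t}z(t_1)+\mathcal KF$, where

$$
F=N_b(\mathbf Dw)-N_b(\mathbf Dw')-\mathcal R_b[w]+\mathcal R_b[w'].
$$

By Fourier expansion, the first term has $\mathcal W(I)$-norm at most $C\|z(t_1)\|_{H^1}$. Hence

$$
\|\mathbf Dz\|_{\rm mix}\le C\|z(t_1)\|_{H^1}+\gamma\|\mathbf Dz\|_{\rm mix}+\|\mathcal R_b[w]-\mathcal R_b[w']\|_\beta .
$$

Absorb the middle term, and use $\partial_tz=-\Delta z-F$ and $1\le e^{\beta t}\le e^{\beta T}$.

(d) The linear problem is uniquely solvable by the argument in (b). The difference of two solutions satisfies $z=\mathcal K(b\cdot\nabla z+f(x,\mathbf U)-f(x,\mathbf U'))$. Thus $\|\mathbf Dz\|_{\rm mix}\le\beta^{-1/2}\|\mathbf Dz\|_{\rm mix}+\gamma\|\mathbf U-\mathbf U'\|_{\rm mix}$. ∎

This proof does not use continuity of $f$ in $x$. It suffices that $f$ is measurable in $x$ and that $f(\cdot,0)$ is bounded.

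### A.2 Proof of Proposition 2

**Step 1: relative entropy.** We may assume that exactly $B$ queries $x_1,\dots,x_B$ are made. Concatenate the increments of the trajectories into a continuous process $(Y_u)_{0\le u\le BT}$. Set

$$
X_u=x_i+Y_u-Y_{(i-1)T}\qquad\text{for }(i-1)T<u\le iT.
$$

Let $\mathcal F_u$ be generated by the internal randomness of the algorithm and by $Y$ up to time $u$. Then $X$ is predictable. Under the law $\mathbb P_0$ for zero drift, $Y/\sqrt2$ is an $(\mathcal F_u)$-Brownian motion.

Let $\phi_j$ be the periodic extension of $\eta\phi(nx-j)$. It is supported in the cell $(j+[0,1)^d)/n$, taken modulo $\mathbb Z^d$. Let $\ell_j$ be the total time that $X$ spends in this cell, and define

$$
M_j=\frac12\int_0^{BT}\phi_j(X_u)\cdot dY_u,\qquad A_j=\frac12\int_0^{BT}|\phi_j(X_u)|^2du\le\frac{\eta^2}2\ell_j .
$$

Under $\mathbb P_0$, $M_j$ is the terminal value of a martingale with total quadratic variation $A_j$. The supports of the $\phi_j$ are disjoint, so Girsanov's theorem gives

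$$
\frac{d\mathbb P_{b^\theta}}{d\mathbb P_0}=\prod_{j\in J}e^{\theta_jM_j-A_j/2}.
$$

The uniform mixture $\bar{\mathbb P}$ over $\theta$ therefore has density $\prod_je^{-A_j/2}\cosh M_j$.

Now use $\mathbb E_0A_j=\mathbb E_0M_j^2$, the bound $\log\cosh y\ge y^2/2-y^4/12$, and the Burkholder–Davis–Gundy inequality:

$$
\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})=\sum_{j\in J}\mathbb E_0\Big[\frac{M_j^2}2-\log\cosh M_j\Big]\le\frac1{12}\sum_{j\in J}\mathbb E_0M_j^4\le C\eta^4\,\mathbb E_0|\ell|^2. \tag{A.1}
$$

Here $\ell\in\mathbb R^{n^d}$ is the vector of occupation times of all cells.

**Step 2: occupation times.** The heat kernel on $\mathbb T^d$ is at most $Ct^{-d/2}$ for $t\le2T$. Hence, for such $t$,

$$
p(t):=\mathbb P\big(\sqrt2W_t\in\mathbb Z^d+[-1/n,1/n]^d\big)\le C\min\{1,(n^2t)^{-d/2}\}.
$$

Write $\ell=\sum_i\ell^{(i)}$, where $\ell^{(i)}$ comes from the $i$-th trajectory. Put $\bar\ell^{(i)}=\mathbb E_0[\ell^{(i)}\mid\mathcal F_{(i-1)T}]$. Given the past, this trajectory is a Brownian path from $x_i$.

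The quantity $|\ell^{(i)}|^2$ is the measure of the set of time pairs at which the path is in the same cell. Therefore

$$
\mathbb E_0|\ell^{(i)}|^2\le2T\int_0^Tp(t)\,dt\le\frac C{\lambda_d(n)},
$$

because the integral is $O(n^{-2})$ for $d\ge3$ and $O(n^{-2}\log n)$ for $d=2$.

Similarly, $|\bar\ell^{(i)}|^2$ is the expected measure of the set of time pairs at which two independent paths from $x_i$ are in the same cell. Whatever $x_i$ is,

$$
|\bar\ell^{(i)}|^2\le\int_0^T\!\!\int_0^Tp(s+t)\,ds\,dt\le\frac C{n^4}\int_0^{2Tn^2}u\min\{1,u^{-d/2}\}\,du\le\frac C{\lambda_d(n)^2}.
$$

The vectors $\ell^{(i)}-\bar\ell^{(i)}$ are martingale differences. Hence

$$
\mathbb E_0|\ell|^2\le2\,\mathbb E_0\Big|\sum_i\bar\ell^{(i)}\Big|^2+2\sum_i\mathbb E_0|\ell^{(i)}|^2\le C\Big(\frac{B^2}{\lambda_d(n)^2}+\frac B{\lambda_d(n)}\Big).
$$

**Step 3: testing.** By (A.1), the relative entropy is at most $C(c_0^2+c_0)$, where $C$ depends only on $d$ and $T$. Choose $c_0$ to make this at most $1/2$. Pinsker's inequality then bounds the total variation distance by $1/2$.

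Let $\mathcal E$ be the event that the output is at distance at least $\omega/2$ from $\Psi(0)$. Then $\mathbb P_0(\mathcal E)+\bar{\mathbb P}(\mathcal E^c)\ge1/2$. So either $\mathbb P_0(\mathcal E)\ge1/4$, or $\mathbb P_{b^\theta}(\mathcal E^c)\ge1/4$ for some $\theta$. In both cases the error is at least $\omega/2$ with probability at least $1/4$. ∎

### A.3 Proof of Proposition 3

**Step 1: a wave that creates a source.** Choose $(x_0,V_0,G_0)$ such that $f_0(H)=f(x_0,V_0,G_0,H)$ is not affine.

The symmetric matrices have a basis of matrices $\xi\xi^\top$ with $|\xi|=1$. If $f_0$ were affine on every line in each of these directions, it would be a polynomial in the corresponding coordinates. A Lipschitz polynomial is affine. Hence $t\mapsto f_0(H_1+t\xi\xi^\top)$ is not affine for some $H_1$ and some unit vector $\xi$.

This property survives small changes of $G_0$. Since $d\ge2$, we may assume $G_0\notin\mathbb R\xi$. Choose a unit vector $e\perp\xi$ with $m_0:=e\cdot G_0>0$.

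Because $L_h<1$, the map $\Phi(t)=t+f_0(H_1+t\xi\xi^\top)$ is an increasing bi-Lipschitz bijection of $\mathbb R$. Its inverse is not affine. Consequently there are $z_0\in\mathbb R$ and $a\in(0,1/2]$ with

$$
t_0:=\int_0^1\Phi^{-1}(z_0-am_0\cos2\pi s)\,ds\ne\Phi^{-1}(z_0).
$$

Indeed, if equality always held, it would also hold for every mollification of $\Phi^{-1}$. Taylor expansion as $a\to0$ would then show that each mollification has zero second derivative.

Define

$$
H_0=H_1+t_0\xi\xi^\top,\qquad \kappa=z_0-\Phi(t_0)\ne0,\qquad q(s)=\Phi^{-1}(z_0-am_0\cos2\pi s)-t_0 .
$$

Then, for every $s$,

$$
q(s)+am_0\cos2\pi s+f_0\big(H_0+q(s)\xi\xi^\top\big)-f_0(H_0)=\kappa. \tag{A.2}
$$

The function $q$ is continuous and periodic with mean zero. Thus $q=\chi''$ for a periodic $\chi\in C^2$. Fix any $g\in C^\infty(\mathbb T^d)$ with $\mathbf Dg(x_0)=(V_0,G_0,H_0)$.

In the rest of the proof, constants depend only on $d,T,f$ and the objects chosen so far.

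**Step 2: localization.** Let $\alpha\in(0,1)$, to be fixed at the end. Choose an integer $k\ge1/\alpha$, and let $R$ be a cube of the grid of mesh $1/k$ that contains $x_0$. Choose $\zeta\in C_c^\infty((0,1)^d;[0,1])$ equal to one on an open set $O$ of measure at least $1-\alpha^2$. With $s_+=0$ and $s_-=1/2$, set

$$
\phi(y)=\frac a{2\pi M}(e\xi^\top-\xi e^\top)\nabla\big[\zeta(y)\sin(2\pi M\xi\cdot y)\big],\qquad \chi_\pm(y)=\frac{\zeta(y)}{M^2}\,\chi(M\xi\cdot y+s_\pm).
$$

The field $\phi$ is divergence-free because $e\xi^\top-\xi e^\top$ is antisymmetric. In $\phi$ and $\mathbf D\chi_\pm$, every term containing a derivative of $\zeta$ tends to zero uniformly as $M\to\infty$. We can therefore fix $M$ so that $|\phi|\le1$ and $|\mathbf D\chi_\pm|\le C$.

For a multiple $n$ of $k$, let $J$ index the cells of mesh $1/n$ that make up $R$. Define

$$
g^\theta(x)=g(x)+n^{-2}\sum_{j\in J}\chi_{\theta_j}(nx-j).
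$$

Then $|g^\theta-g|+|\nabla g^\theta-\nabla g|\le C/n\le C\alpha$ and $|\nabla^2g^\theta|\le C$. We compare

$$
E=\Delta g+N_0(\mathbf Dg)\qquad\text{and}\qquad E^\theta=\Delta g^\theta+N_{b^\theta}(\mathbf Dg^\theta).
$$

They agree outside $R$. Suppose that $y=nx-j\in O$ for some $j\in J$, and put $s=M\xi\cdot y+s_{\theta_j}$. For either sign,

$$
b^\theta(x)=a\cos(2\pi s)\,e,\qquad \nabla^2g^\theta(x)=\nabla^2g(x)+q(s)\xi\xi^\top .
$$

Since $|x-x_0|\le\sqrt d\,\alpha$, Assumption 1 and (A.2) give $|E^\theta-E-\kappa|\le C\alpha$ at such points. The rest of $R$ has measure at most $\alpha^2|R|$, and there $|E^\theta-E|\le C$. With $\varepsilon=\alpha|R|^{1/2}$, we conclude that

$$
\|E^\theta-E-\kappa\mathbf 1_R\|\le C\varepsilon\qquad\text{for all }n\text{ and }\theta. \tag{A.3}
$$

**Step 3: comparison near the terminal time.** Choose smooth functions with $\|\varphi_0-E\|\le\varepsilon$ and $\|\varphi_1-E-\kappa\mathbf 1_R\|\le\varepsilon$. Choose $\tau\in(0,T]$ with $\tau\|\mathbf D\varphi_i\|\le\varepsilon$ for $i=0,1$. Then choose $n_0\ge2$ with $1/n_0\le\varepsilon\sqrt\tau$. None of these choices depends on $n$ or $\theta$.

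On $I=(T-\tau,T)$, consider

$$
w_0=g+(T-t)\varphi_0,\qquad w_1=g^\theta+(T-t)\varphi_1 .
$$

By (A.3) and the Lipschitz property of $f$, the residuals $\mathcal R_0[w_0]$ and $\mathcal R_{b^\theta}[w_1]$ have norm at most $C\varepsilon$ at each time. For $n\ge n_0$ we also have $\|g^\theta-g\|_{H^1}\le C\varepsilon\sqrt\tau$. Lemma 1(c) gives

$$
\|v_0-w_0\|_{\mathcal W(I)}+\|v_{b^\theta}-w_1\|_{\mathcal W(I)}\le C\varepsilon\sqrt\tau .
$$

Thus $z=v_{b^\theta}-v_0$ satisfies $z(T)=0$ and $\|\partial_tz+\kappa\mathbf 1_R\|_{L^2(I\times\mathbb T^d)}\le C\varepsilon\sqrt\tau$. Integrating in time gives $\|z(t)-(T-t)\kappa\mathbf 1_R\|\le C\varepsilon\tau$ on $I$. Hence

$$
\|z(t)\|\ge\Big(\frac{|\kappa|}2-C\alpha\Big)\tau|R|^{1/2}\qquad\text{for }T-\tau\le t\le T-\frac\tau2 .
$$

The constant $C$ does not depend on $\alpha$, so we can fix $\alpha$ with $C\alpha\le|\kappa|/4$. The claim follows with $\omega=\frac14|\kappa|\tau(\tau|R|/2)^{1/2}$. ∎

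### A.4 Proof of Lemma 4

In both parts we average independent copies of a basic estimator and project the result onto the unit ball. Projection does not increase the error.

(a) For $h\le T$, the estimator $(X_h^x-x)/h$ has mean $h^{-1}\int_0^h\mathbb Eb(X^x_s)\,ds$. Its bias is at most $C\Lambda\sqrt h$ and its variance is at most $C/h$. Take $h=c\alpha^2/\Lambda^2$ and $C/(h\alpha^2)$ copies.

(b) Query one path $Y$ from the origin, and draw $S$ uniformly from $(0,T)$. Then make a strong query at the pair $(x,y)$ with $y=Y_S$. The noise cancels in the difference of the two new paths, so

$$
\frac d{ds}\big(X_s^x-X_s^y\big)\Big|_{s=0}=b(x)-b(y). \tag{A.4}
$$

Three trajectories therefore give the variable $b(x)-b(Y_S)+Y_T/T$. Its variance is bounded. Its mean is $b(x)$, because $\mathbb EY_T=\int_0^T\mathbb Eb(Y_s)\,ds=T\,\mathbb Eb(Y_S)$. Take $C\alpha^{-2}$ copies.

On a grid of step $h$, draw $S$ uniformly from $\{0,h,\dots,T-h\}$ and replace (A.4) by a difference quotient. The variance stays bounded, and the bias is at most $C\Lambda\sqrt h$. This proves the remark after the lemma. ∎

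### A.5 Proof of Proposition 5

Write $v=v_b$ and $F=N_b(\mathbf Dv)=-(\partial_t+\Delta)v$, so that $v=P_{T-t}g+\mathcal KF$.

**Smoothing error.** The translate $v^y(t,x)=v(t,x+y)$ satisfies $|\mathcal R_b[v^y]|\le(\Lambda|\nabla v^y|+L)|y|$. Its terminal value is within $C|y|$ of $g$ in $H^1$. Lemma 1(b,c) gives $\|v^y-v\|_{\mathcal W}\le C\Lambda|y|$, and hence $\|F^y-F\|_\beta\le C\Lambda|y|$. Averaging over $y=\sqrt{2\rho}\,Z$ yields

$$
\|P_\rho F-F\|_\beta\le C\Lambda\sqrt\rho=C\alpha. \tag{A.5}
$$

**Error recursion.** For random quantities, let the squared norms include an expectation under the integral. Set $e_k=\|\mathbf U_k-\mathbf Dv\|_{\rm mix}$ and $\hat F_k=N_{\hat b}(\mathbf U_k)$. We have

$$
\hat F_k-F=N_{\hat b}(\mathbf U_k)-N_{\hat b}(\mathbf Dv)+(\hat b-b)\cdot\nabla v .
$$

By (2.3) and Lemma 4, $\|\hat F_k-F\|_\beta\le\gamma e_k+C\alpha$.

By (4.1), $\mathbb E\mathbf U_{k+1}-\mathbf Dv=\mathbf D\mathcal K(P_\rho\mathbb E\hat F_k-F)$. Since $P_\rho$ is a contraction on $L^2$, Lemma 1(a) and (A.5) give

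$$
\|\mathbb E\mathbf U_{k+1}-\mathbf Dv\|_{\rm mix}\le\gamma e_k+C\alpha .
$$

For fixed $(r,Z)$, the shift $(t,x)\mapsto(t+r-\rho,x+\epsilon Z)$ does not increase $\|\cdot\|_\beta$, because $r\ge\rho$. The $m$ summands in Algorithm 1 are independent. Therefore

$$
\|\mathbf U_{k+1}-\mathbb E\mathbf U_{k+1}\|_{\rm mix}\le\frac{Cc_\rho}{\sqrt m}\|\hat F_k\|_\beta\le C\alpha(1+e_k).
$$

Together these give $e_{k+1}\le(\gamma+C\alpha)e_k+C\alpha$, with $e_0\le C$. For small $\alpha$ it follows that $e_k\le C\big(\frac{1+\gamma}2\big)^k+C\alpha$. The choices $\alpha=c\delta$ and $k=\lceil C\log(1/\delta)\rceil$ give $e_k\le\delta$.

**Cost.** There are at most $m+\dots+m^k\le(m+1)^k$ calls to Lemma 4. Since $\delta^{-1}\log\Lambda\ge2\log2>1$, we have $m+1\le(\delta^{-1}\log\Lambda)^C$. ∎

### A.6 Proofs of Theorems 6 and 7

For Theorem 6, take the objects from Proposition 3. Let $n$ be the largest multiple of $k$ with $n\operatorname{Lip}(\phi)\le\Lambda$. For large $\Lambda$ we have $n\ge n_0$ and $\lambda_d(n)\ge c\lambda_d(\Lambda)$. Every $b^\theta$ is divergence-free and lies in $\mathcal B_\Lambda$. Apply Proposition 2 with $\Psi(b)=v_b$ and $\eta=1$, and put $\delta_0=\omega/8$.

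For Theorem 7, we convert point estimates into a function. Let $(\varphi_i)$ be the orthonormal product cosine basis of $L^2((0,T)\times(0,1)^d)$, ordered by frequency. It is uniformly bounded. Since $\|v_b\|_{H^1(Q)}\le C$, the span of the first $K\le C\delta^{-d-1}$ elements approximates every $v_b$ within $\delta$.

Let $V$ be the first component of the estimator in Proposition 5. Draw $M=\lceil K/\delta^2\rceil$ independent uniform points $z_l\in Q$, and set

$$
\hat V=\sum_{i\le K}\hat c_i\varphi_i,\qquad \hat c_i=\frac TM\sum_{l\le M}V(z_l)\varphi_i(z_l).
$$

By Bessel's inequality, the squared biases of the $\hat c_i$ sum to at most $\delta^2$. Each variance is at most $C/M$. Hence $\mathbb E\|\hat V-v_b\|_{L^2(Q)}^2\le C\delta^2$.

Replace $\delta$ by $\delta/C$, and multiply $M$ by the costs in Proposition 5 and Lemma 4. Powers of $1/\delta$ are absorbed in the stated bounds. ∎

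### A.7 Proof of Theorem 8

**Reduction to finitely many moments.** Let $m_1,m_2,\dots$ be real functionals on $\mathcal B_\infty$, each of them bounded, with the following property:

$(*)$ If $m_i(b_n)$ converges for every $i$, then $v_{b_n}$ converges in $L^2(Q)$.

Then there is $k$ such that

$$
\max_{i\le k}|m_i(b)-m_i(b')|\le3/k\quad\Longrightarrow\quad\|v_b-v_{b'}\|_{L^2(Q)}\le\delta/2 .
$$

Otherwise, choose a violating pair $(b_k,b_k')$ for each $k$. Pass to a subsequence along which every $m_i(b_k)$ converges. Interlacing the two sequences contradicts $(*)$.

Choose finitely many drifts whose vectors $(m_i)_{i\le k}$ form a $1/k$-net, in the maximum norm, of all such vectors. Suppose that these $k$ moments can all be estimated within $1/k$, with failure probability $p$. Output the solution for the net element nearest to the estimate. On success, the moments of this element are within $3/k$ of the true ones. The expected error is therefore at most $\delta/2+Cp$, which is at most $\delta$ for small $p$.

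It remains to find moments that can be estimated and that satisfy $(*)$. Every subsequence of $v_n=v_{b_n}$ has a further subsequence that converges weakly in $\mathcal W$ and strongly in $L^2(0,T;H^1)$. Its limit $v$ satisfies $v(T)=g$. To prove $(*)$, it suffices to show that all such limits coincide.

**Part (a).** Use the components of $\int\varphi\,b\,dx$, where $\varphi$ ranges over the real Fourier basis.

To estimate them, draw $X_0$ uniformly and form $\varphi(X_0)(X_h-X_0)/h$. Its variance is at most $C/h$, and its mean is $h^{-1}\int_0^h\mathbb E[\varphi(X_0)b(X_s)]\,ds$. On $[0,h]$, the relative entropy between the path laws with and without drift is at most $h/4$. By Pinsker's inequality, the integrand is within $C\sqrt h$ of its driftless value $\int(P_s\varphi)\,b\,dx$. The bias thus tends to zero as $h\to0$, uniformly in $b$. Averaging gives any desired accuracy and confidence with a budget independent of $b$.

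To check $(*)$, write $f=\operatorname{tr}(AH)+f(x,V,G,0)$. The matrix $A$ is constant, because the Lipschitz bound in $(x,V,G)$ is uniform in $H$. Convergence of the moments implies that $b_n$ converges weakly-$*$ in $L^\infty$ to some $b$ with $|b|\le1$. Then $b_n\cdot\nabla v_n$ converges weakly to $b\cdot\nabla v$, and the other terms of (2.1) also pass to the limit. So $v=v_b$ by Lemma 1(b).

**Part (b).** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$. Let $(\varphi_i)$ be a sequence of Lipschitz functions that is dense in $C(\mathbb T^d\times\mathbb B)$, and use

$$
m_i(b)=\int\varphi_i(x,b(x))\,dx.
$$

For uniform $x$, the variable $\varphi_i(x,\hat b(x))$ is bounded and has bias at most $\alpha\operatorname{Lip}(\varphi_i)$. The required $\alpha$ and the number of samples are independent of $\Lambda$. Both budget bounds will therefore follow from Lemma 4 once $(*)$ is proved.

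If the moments converge, the measures $dx\,\delta_{b_n(x)}(dy)$ converge weakly. Disintegrate their limit as $dx\,\nu_x(dy)$.

Write $f=\tilde f(x,V,G,\operatorname{tr}H)$. The map $s\mapsto s+\tilde f(x,V,G,s)$ has slopes in $[1-L_h,2]$. Its inverse $\Gamma(x,V,G,\cdot)$ has slopes at least $1/2$, and $\Gamma$ is Lipschitz in all its variables. Equation (2.1) becomes

$$
\Delta v_n=\Gamma(x,v_n,\nabla v_n,-\partial_tv_n-b_n\cdot\nabla v_n). \tag{A.6}
$$

*Strong convergence of the time derivatives.* Fix $0<h<\tau<T/2$, and let $Q_\tau=(\tau,T-\tau)\times\mathbb T^d$. Since the coefficients do not depend on time, $z(t)=v_n(t)-v_n(t-h)$ is a difference of two solutions. Apply Lemma 1(c) on $(\tau,t_1)$, square, and average over $t_1\in(T-\tau,T)$:

$$
\|\partial_tz\|_{L^2(Q_\tau)}^2\le\frac C\tau\int_{T-\tau}^T\|z\|_{H^1}^2\,dt\le\frac C\tau\int_{T-\tau}^T\|z\|\,\|z\|_{H^2}\,dt\le\frac{Ch}\tau .
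$$

The last step uses $\|v_n\|_{\mathcal W}\le C$. Averaging over shifts in $(0,h)$ shows that $\partial_tv_n$ is within $C\sqrt{h/\tau}$ of $(v_n(t)-v_n(t-h))/h$ in $L^2(Q_\tau)$, uniformly in $n$. For fixed $h$, these quotients converge strongly along the subsequence. Hence $\partial_tv_n\to\partial_tv$ in $L^2(Q_\tau)$.

*The limit equation.* On $Q_\tau$ we may now replace $(v_n,\nabla v_n,\partial_tv_n)$ on the right of (A.6) by a continuous approximation of its limit. Since $\Gamma$ is Lipschitz and $|b_n|\le1$, the resulting $L^2$ error is arbitrarily small for large $n$. Test against a continuous function, use the weak convergence of the measures, and then remove the approximation. As $\tau$ is arbitrary, this gives

$$
\Delta v=\int_{\mathbb B}\Gamma(x,v,\nabla v,-\partial_tv-y\cdot\nabla v)\,\nu_x(dy)\qquad\text{a.e. in }Q. \tag{A.7}
$$

*Uniqueness.* Let $z$ now be the difference of two solutions of (A.7) in $\mathcal W$ with terminal value $g$. Multiply the difference of the equations by $-\partial_tz$ and integrate in $x$. The lower bound on the slope of $\Gamma$ gives

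$$
\frac12\frac d{dt}\|\nabla z\|^2\ge\frac12\|\partial_tz\|^2-C\|z\|_{H^1}\|\partial_tz\| .
$$

Adding $\frac12\frac d{dt}\|z\|^2\ge-\|z\|\|\partial_tz\|$ yields $\frac d{dt}\|z\|_{H^1}^2\ge-C\|z\|_{H^1}^2$. Since $z(T)=0$, it follows that $z=0$. This proves $(*)$. ∎

### A.8 Proof of Theorem 9

Let $b_1$ denote the first component of $b$. The periodic function $u=u_b=v-x_1$ solves

$$
\partial_tu+\Delta u+b\cdot\nabla u+b_1+\mu\sum_i|\partial_{ii}u|=0,\qquad u(T)=0. \tag{A.8}
$$

Here $L_h=\mu\sqrt d<1$. By Lemma 1 and the remark after its proof, (A.8) is well posed for all measurable $|b|\le1$, and $\|u_b-u_{b'}\|_{\mathcal W}\le C\|b-b'\|_\infty$. In particular,

$$
\|u_b\|_{\mathcal W}\le C\|b\|_\infty,\qquad |\Psi(b)-\Psi(b')|\le C\|b-b'\|_\infty. \tag{A.9}
$$

(a) Fix a divergence-free $\phi\in C_c^\infty((0,1)^d;\mathbb R^d)$ whose first component is not identically zero. Scale it so that it and its partial derivatives up to order $s$ are bounded by one. Such a field has integral zero. Use (3.1) with all cells and $\eta=n^{-s}$. Then $b=b^\theta\in\mathcal C_s$.

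Let $S=\int_Q\sum_i|\partial_{ii}u|$. Integrating (A.8) over $Q$ and using $\operatorname{div}b=0$ gives

$$
\Psi(b)-\Psi(0)=\int u(0,x)\,dx=\mu S .
$$

Multiplying (A.8) by $b_1$ before integrating gives

$$
T\int b_1^2=\int b_1\,u(0)-\int_Qb_1\Big(\Delta u+\mu\sum_i|\partial_{ii}u|\Big)-\int_Qb_1\,b\cdot\nabla u .
$$

The left side equals $c\eta^2$. Since $b_1$ has mean zero on each cell, the Poincaré inequality and (A.9) bound the first term on the right by $C\eta n^{-1}\|\nabla u(0)\|\le C\eta^2/n$. The second term is at most $2\eta S$, and the third is at most $C\eta^3$.

Thus $S\ge c\eta$ for all $\theta$ once $n\ge n_0$. Let $n$ be the smallest integer with $n\ge n_0$ and $B\le c_0n^{2s+2}$. Proposition 2 gives an expected error of at least $cn^{-s}\ge cB^{-s/(2s+2)}$.

(b) Since $\Psi$ is bounded, we may assume that $B$ is large. Make one strong query at a regular periodic grid that contains the origin and has $k^d$ points, where $k=\lfloor(B/2)^{1/d}\rfloor$. By (A.4), this reveals $b-b(0)$ on the grid. Piecewise polynomial interpolation of degree $s-1$ in each variable recovers $b-b(0)$ with uniform error $Ck^{-s}\le CB^{-1/2}$.

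The remaining budget and Lemma 4(b) give $b(0)$ with root mean square error $CB^{-1/2}$. Add the two estimates, project pointwise onto the unit ball, and evaluate $\Psi$ at the result. The claim follows from (A.9). ∎
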